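\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\Itot}{I_{\mathrm{tot}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}
\title{An Exact Occam Factor Bound on the Generalization Error and Individual Information of Deterministic Learners}
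\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The individually conditional individual mutual information (ICIMI) bound of Zhou, Tian and Liu was motivated by one deterministic learner, the Gaussian sample mean. We prove a general law behind that example. In any smooth regression model whose labels have a density, the nondegenerate stationary points of the training objective obey Occam's razor as if they formed a countable class fixed in advance, at the price of one example per parameter. The code length is an Occam factor, evaluated at the stationary point alone. For least squares with Gaussian noise it is the Laplace approximation plus a curvature correction, which we show is necessary. The result is non-asymptotic, holds for every bounded measurable evaluation loss, and uses no injected noise, quantization, convexity or Lipschitz constant. It gives tail bounds of PAC-Bayes form and a bound on the ICIMI. In particular, under smooth label noise, every convex M-estimator that attains the parametric rate in $d$-dimensional linear regression has ICIMI $O(d/n)$. This holds even when both mutual information bounds are infinite and the other two conditional bounds are of constant order.
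\end{abstract}

\section{Introduction}
Information-theoretic generalization bounds measure how much a learner's output reveals about its training data \cite{russo,xu}. They are easiest to apply when the learner is randomized. The basic learner of statistics, however, is deterministic: it returns a real vector at which the gradient of a training objective vanishes. Its mutual information with continuous data is typically infinite. The usual remedies are to perturb or round the output, which changes the learner, or to rely on a random initialization.

Bounds based on individual samples suggest that no remedy should be needed. Bu et al.\ \cite{bu} observed that the Gaussian sample mean carries only $O(1/n)$ nats about each of its $n$ samples, because the other samples mask it. Zhou, Tian and Liu \cite{ztl} showed that the conditional bounds of \cite{sz,haghifam} lose this effect, and recovered it with the individually conditional individual mutual information (ICIMI). Both calculations use the explicit law of a Gaussian average. They leave open whether the same masking protects a general empirical risk minimizer, and how strongly.

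In this work we answer that question by a formula. Consider least squares with a $d$-parameter model $f_w$, for instance a network with smooth activations, and suppose the labels contain Gaussian noise of variance $\sigma^2$. The model may be misspecified. Let $H(w)$ be the Hessian of the objective, $F(w)$ its Gauss--Newton matrix, and $q$ a prior density. Set
\begin{align}
K(w)=\ln\frac1{q(w)}+\frac12\ln\left|\det\frac{H(w)}{2\pi\sigma^2}\right|+\frac12\ln\frac{|\det H(w)|}{\det F(w)}. \label{eq:intro}
\end{align}
The first two terms are the negative logarithm of the Occam factor, long used as an approximate description length \cite{wallace,mackay}. We prove that, for any evaluation loss with values in $[0,1]$, with probability at least $1-\delta$ every nondegenerate stationary point satisfies
\begin{align*}
\text{population loss}\le\text{training loss}+\frac dn+\sqrt{\frac{[K(w)+\ln(3\sqrt n/\delta)]_+}{2n}} .
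\end{align*}
There is no remainder term, and nothing is assumed about the number of stationary points or about how quickly the Hessian changes near them. Moreover, if a learner outputs such a point $W$, its $n$ ICIMI terms sum to at most $2\ln2\,(\Eb K(W)+2d)$.

Both statements follow from one exponential inequality, Theorem \ref{thm:main}, which covers a wide family of training losses and label distributions. For linear models the training loss cancels from $K$. We can therefore treat all convex losses, smooth or not, and the Lasso with $d\gg n$. The same method handles logistic regression, where the masking comes from the features. Finally, we give a simple estimator for which ICIMI is the only one of the five information measures compared in \cite{ztl} that yields a vanishing bound.

The results concern exact stationary points, since an approximate minimizer can store the whole sample in its low-order digits. They are informative when the number of active parameters is smaller than $n$.

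\section{Preliminary}\label{sec:prelim}
The examples $Z_i=(X_i,Y_i)$, $i\in[n]$, are i.i.d.\ with law $\xi$ on a standard Borel space $\Zc$. A learner maps $Z_{[n]}$ to a point $W$ of an open set $\Wc\subseteq\Rb^d$. The \emph{evaluation loss} is any measurable $\ell:\Wc\times\Zc\to[0,1]$. It need not be related to the loss used for training. We write
\begin{align*}
L_\xi(w)=\Eb\,\ell(w,Z_1),\qquad L_{Z_{[n]}}(w)=\frac1n\sum_{i=1}^n\ell(w,Z_i),\qquad \gen=\Eb\big[L_\xi(W)-L_{Z_{[n]}}(W)\big].
\end{align*}
Information is measured in nats, all functions are jointly measurable, and $0\cdot\infty=0$.

\subsection{The training objective}
Except in Proposition \ref{prop:logistic}, labels lie in $\Rb^k$. The objective is
\begin{align*}
\Jc(w)=r(w)+\sum_{i=1}^n\rho\big(f_w(X_i),Y_i\big),
\end{align*}
where $r$, $\rho$ and $w\mapsto f_w(x)\in\Rb^k$ are $C^2$. We assume that $-\partial_y\nabla_u\rho(u,y)$ is symmetric positive semidefinite. This holds for $\rho(u,y)=\rho_0(y-u)$ with $\rho_0$ convex, and for the exponential family losses $\rho(u,y)=a(u)-y^\top u$. The gradient of $\Jc$ is
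\begin{align}
\Psi(w)=\Psi_0(w)-\sum_{i=1}^nA_i(w)^\top g_i(w,Y_i), \label{eq:form}
\end{align}
with $\Psi_0=\nabla r$, $A_i=\partial_wf_w(X_i)\in\Rb^{k\times d}$ and $g_i(w,y)=-\nabla_u\rho(f_w(X_i),y)$.

Only the form (\ref{eq:form}) will be used. Thus $\Psi_0$, $A_i$ and $g_i$ may be any $C^1$ functions, and may depend on all the features $X_{[n]}$, provided that $C_i=\partial_yg_i$ is always symmetric positive semidefinite. Define
\begin{align*}
H=\partial_w\Psi,\qquad G=\sum_{i=1}^nA_i^\top C_iA_i,\qquad F=\sum_{i=1}^nA_i^\top A_i,
\end{align*}
and let $\Nc=\{w\in\Wc:\Psi(w)=0,\ \det H(w)\ne0\}$ be the set of nondegenerate roots. It is discrete, hence countable, and sums over it are measurable by the Lusin--Novikov theorem.

\subsection{The label noise}
We assume that $Y$ has a conditional density $p(y|x)$. The law of $X$ is arbitrary. Fix a function $\kappa:\Zc\times\Rb^k\to[0,1]$, lower semicontinuous in its second argument, such that for $z=(x,y)$
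\begin{align}
\sqrt{p(y+t|x)\,p(y-t|x)}\ \ge\ \kappa(z,t)\,p(y|x), \label{eq:kappa}
\end{align}
and put
\begin{align}
V(w)=\int_{\Rb^d}\prod_{i=1}^n\kappa\big(Z_i,A_i(w)h\big)\,dh. \label{eq:V}
\end{align}
This measures the volume of parameter changes that the label noise hides. If $p(\cdot|x)$ is lower semicontinuous, one can take the largest $\kappa$ allowed by (\ref{eq:kappa}), and then $V>0$ almost surely.

We call the labels \emph{$\sigma$-smooth} if (\ref{eq:kappa}) holds with $\kappa(z,t)=e^{-\|t\|^2/(2\sigma^2)}$. With this choice,
\begin{align}
V=(2\pi\sigma^2)^{d/2}(\det F)^{-1/2}. \label{eq:Vsigma}
\end{align}
Labels are $\sigma$-smooth whenever $-\nabla_y^2\ln p\preceq\sigma^{-2}I$, which covers logistic and Student noise. By the Cauchy--Schwarz inequality the property is preserved under mixtures. In particular, it holds if $Y$ is an arbitrary label plus independent $N(0,\sigma^2I)$ noise.

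\section{Review of Related Results}
We recall the information measures to be bounded, and then the earlier work closest to our method.

\subsection{Information measures}
Let $Z^\pm_{[n]}$ consist of $2n$ independent draws from $\xi$, let $R_{[n]}$ be independent uniform signs, and train on $Z_i=Z_i^{R_i}$. The five measures compared in \cite{ztl} are the MI $I(W;Z_{[n]})$ \cite{xu}, the IMI $I(W;Z_i)$ \cite{bu}, the CMI $I(W;R_{[n]}|Z^\pm_{[n]})$ \cite{sz}, the CIMI $I(W;R_i|Z^\pm_{[n]})$ \cite{haghifam}, and the ICIMI $I(W;R_i|Z_i^\pm)$. The last was introduced independently in \cite{borja}.

\begin{theorem}[ICIMI Bound \cite{ztl,borja}]\label{thm:icimi}
For every learner, $I(W;R_i|Z_i^\pm)\le\min\{I(W;Z_i),\,I(W;R_i|Z^\pm_{[n]})\}$, and
\begin{align*}
\gen\le\frac1n\sum_{i=1}^n\sqrt{2I(W;R_i|Z_i^\pm)}.
\end{align*}
\end{theorem}

We write $\Itot=\sum_iI(W;R_i|Z_i^\pm)$. For deterministic learners with continuous outputs, individual information has mainly been evaluated in Gaussian problems with a closed-form solution \cite{bu,ztl,ztl2,wu}. For logistic regression it was estimated numerically in \cite{bu}. Sample compression schemes have small CMI \cite{sz}, but a typical M-estimator depends on all of its examples. Aubinais et al.\ \cite{aubinais} bound a related membership divergence by $O(n^{-1/2})$ for functions of empirical means, with a constant depending on the distribution and the learner.

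Two limitations are known. In high dimension, accuracy can force a large ICIMI \cite{attias}. Also, small individual information does not by itself imply tail bounds \cite{harutyunyan}, so the tail bounds below need more than Theorem \ref{thm:icimi}.

\subsection{Occam factors and the Kac--Rice formula}
For a countable class with prior weights $q$, Occam's razor bounds the generalization gap through the code length $\ln(1/q(w))$ \cite{blumer}. Disintegrated PAC-Bayes bounds replace this by a log-likelihood ratio between posterior and prior \cite{catoni}. Hessian or Fisher determinants appear when the posterior is spread around a minimizer and the loss is approximated locally \cite{jia,banerjee}. Those bounds concern the randomized predictor. Bounds for an unperturbed output have been derived from noise resilience of the model \cite{nagarajan} and from the density of a random initialization \cite{clerico}.

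Our proof starts from the Kac--Rice formula \cite{azais}. It has been used to express the density of an estimator \cite{skovgaard}, and to study empirical risk landscapes with Gaussian data in high-dimensional limits \cite{maillard,asgari}. A related change of variables, from added noise to the minimizer, underlies objective perturbation \cite{chaudhuri}. The idea that randomness in the data can replace added noise appears in noiseless privacy \cite{bhaskar}. We also use Pitman's integration over shifts \cite{pitman}, and the Cauchy--Binet expansion familiar from volume sampling \cite{derezinski}. The difficulty particular to our setting is that the examples which supply the noise are also those on which the loss is evaluated.

\section{New Result}
\subsection{A motivating example}
A small change to the Gaussian example of \cite{ztl} defeats the IMI bound as well.

\begin{example}\label{eg:kink}
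Let $n\ge3$ and $Z_i\sim N(\mu,1)$. The learner outputs the minimizer $W$ of $\sum_{i=1}^n\big((Z_i-w)^2+|Z_i-w|\big)$.
\end{example}

\begin{proposition}\label{prop:fail}
In Example \ref{eg:kink}, $I(W;Z_{[n]})=I(W;Z_i)=\infty$, and
\begin{align*}
I(W;R_{[n]}|Z^\pm_{[n]})\ge0.4\,n\ln2,\qquad I(W;R_i|Z^\pm_{[n]})\ge0.4\ln2 .
\end{align*}
\end{proposition}

The proof is in the appendix. Sometimes $W$ equals a data point, which makes the IMI infinite. Otherwise $W$ is a shifted average, which identifies the training set within $Z^\pm_{[n]}$. Neither comparison in Theorem \ref{thm:icimi} gives a vanishing bound on the ICIMI, so we need a direct argument that allows for both behaviors.

\subsection{A decoupling lemma for roots}
For $b\ge0$, a \emph{$b$-test} is a tuple $\phi=(\phi_1,\dots,\phi_n)$ of measurable functions $\Wc\times\Zc\to[0,b]$. Put
\begin{align*}
\Ec_\phi(w)=\prod_{i=1}^n\frac{e^{\phi_i(w,Z_i)}}{\int e^{\phi_i(w,z)}\,\xi(dz)} .
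\end{align*}
This has mean one for each fixed $w$, and we want to know the cost of substituting $W$ for $w$. A pair of random variables $(K,M)$, with $K$ possibly $+\infty$ and $M$ bounded and nonnegative, is a \emph{certificate} for the learner if
\begin{align}
\Eb\big[e^{-K-bM}\,\Ec_\phi(W)\big]\le1\qquad\text{for every $b\ge0$ and every $b$-test $\phi$}. \label{eq:cert}
\end{align}
For a countable class, $(\ln(1/q(W)),0)$ is a certificate. In general $K$ acts as a code length, and $M$ as a number of discarded examples, as in sample compression \cite{littlestone}.

\begin{lemma}\label{lem:cert}
If $(K,M)$ is a certificate, then $\Eb K\in[0,\infty]$ and
\begin{align}
|\gen|&\le\sqrt{\frac{\Eb K}{2n}}+\frac{\Eb M}{n}, \label{eq:gen}\\
\Itot&\le2\ln2\;\Eb[K+2M], \label{eq:itot}\\
\Itot&\le2\ln2\,\big(\Eb\min\{K+2M,\,n\}+\ln2\big). \label{eq:trunc}
\end{align}
\end{lemma}

The proof is in the appendix. The first term of (\ref{eq:gen}) is the MI bound of \cite{xu}, with $\Eb K$ in place of the mutual information. Inequality (\ref{eq:trunc}) allows $K$ to be infinite on a rare event.

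The next lemma produces certificates. Its hypothesis involves only a fixed $w$, and its conclusion concerns the data-dependent roots. Here $\Psi$ is any map from $\Wc\times\Zc^n$ to $\Rb^d$ that is $C^1$ in $w$.

\begin{lemma}[Root decoupling]\label{lem:root}
Let $m\ge0$, and let $\omega(w)=\omega(w,Z_{[n]})\in[0,\infty]$ be lower semicontinuous in $w$. Suppose that for every fixed $w$, every $b$-test $\phi$ and every measurable $\psi:\Rb^d\to[0,\infty)$,
\begin{align}
\Eb\big[\omega(w)\,\Ec_\phi(w)\,\psi(\Psi(w))\big]\le e^{bm}\int\psi . \label{eq:anti}
\end{align}
Then, for every measurable $q:\Wc\to[0,\infty)$ and every $b$-test $\phi$,
\begin{align}
\Eb\sum_{w\in\Nc}\frac{q(w)\,\omega(w)}{|\det H(w)|}\,\Ec_\phi(w)\le e^{bm}\int q . \label{eq:root}
\end{align}
\end{lemma}

We prove this in Section \ref{sec:root}. The tests in (\ref{eq:root}) need no continuity in $w$. This is essential, because the tests used to bound the ICIMI are built from likelihood ratios of unknown regularity.

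\subsection{The Occam factor bound}
Fix a probability density $q$ on $\Wc$. It may depend on $\xi$ but not on the sample. For $w\in\Nc$ define
\begin{align}
K(w)=\ln\frac{1}{q(w)V(w)}+\ln\frac{|\det H(w)|}{\det G(w)}, \label{eq:K}
\end{align}
which is understood as $+\infty$ when $qV\det G=0$. Set $K(w)=+\infty$ for $w\notin\Nc$. For $\rho(u,y)=\|y-u\|^2/2$ we have $G=F$, and with $\sigma$-smooth labels (\ref{eq:K}) becomes (\ref{eq:intro}).

\begin{theorem}[Occam Factor Bound]\label{thm:main}
In the setting of Section \ref{sec:prelim}, for every $b\ge0$ and every $b$-test $\phi$,
\begin{align}
\Eb\sum_{w\in\Nc}e^{-K(w)}\,\Ec_\phi(w)\le e^{bd}. \label{eq:main}
\end{align}
Consequently $(K(W),d)$ is a certificate for every learner, and
\begin{align*}
|\gen|\le\sqrt{\frac{\Eb K(W)}{2n}}+\frac dn,\qquad \sum_{i=1}^nI(W;R_i|Z_i^\pm)\le2\ln2\,\big(\Eb K(W)+2d\big).
\end{align*}
\end{theorem}

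At $b=0$, inequality (\ref{eq:main}) is a Kraft inequality for the stationary points. The proof splits the examples into a set $S$ that supplies noise and a complement that is tested, and then sums over all splits.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\omega=V\det G$. The function $V$ is lower semicontinuous in $w$ by Fatou's lemma, and $\det G$ is continuous and nonnegative. Hence $\omega$ is lower semicontinuous. By Lemmas \ref{lem:cert} and \ref{lem:root}, it suffices to verify (\ref{eq:anti}) with $m=d$. Fix $w$ and drop it from the notation. For $S\subseteq[n]$ let $G_S=\sum_{i\in S}A_i^\top C_iA_i$.

\emph{Step 1: the labels in $S$ spread out the gradient.} We claim that
\begin{align}
\Eb\big[V\det G_S\;\psi(\Psi)\,\big|\,X_{[n]},Y_{S^c}\big]\le\int\psi . \label{eq:step1}
\end{align}
This is trivial for $S=\emptyset$. Otherwise, write $p_i=p(\cdot|X_i)$. Averaging over $h$ and $-h$, and then using the arithmetic--geometric mean inequality, (\ref{eq:kappa}) and $\kappa\le1$, we get for all label values $y$
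\begin{align*}
\int\prod_{i\in S}p_i(y_i-A_ih)\,dh\ \ge\int\prod_{i\in S}\sqrt{p_i(y_i-A_ih)\,p_i(y_i+A_ih)}\,dh\ \ge\ V(y)\prod_{i\in S}p_i(y_i).
\end{align*}
Let $y^h$ be obtained from $y$ by adding $A_ih$ to $y_i$ for each $i\in S$. The matrices $A_i$ do not depend on the labels. By Tonelli's theorem and a translation of $y_S$, the left side of (\ref{eq:step1}) is therefore at most
\begin{align}
\int\prod_{i\in S}p_i(y_i)\left[\int\psi\big(\Psi(y^h)\big)\det G_S(y^h)\,dh\right]dy_S . \label{eq:orbit}
\end{align}
The $C^1$ map $h\mapsto\Psi(y^h)$ has derivative $-G_S(y^h)\preceq0$. It is injective on the open set where $\det G_S(y^h)>0$. Indeed, if $h$ is in that set and $v\neq0$, then
\begin{align*}
v^\top\big(\Psi(y^h)-\Psi(y^{h+v})\big)=\int_0^1v^\top G_S(y^{h+tv})\,v\,dt>0 .
\end{align*}
By a change of variables, the bracket in (\ref{eq:orbit}) is at most $\int\psi$. This proves (\ref{eq:step1}).

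\emph{Step 2: summing over $S$.} Let $t_i=e^{\phi_i(w,Z_i)}\in[1,e^b]$. The product $\prod_{i\notin S}(t_i-1)$ is nonnegative and is a function of $(X_{[n]},Y_{S^c})$. Multiply (\ref{eq:step1}) by it, take expectations, and sum over $S$. By independence,
\begin{align}
\Eb\Big[V\psi(\Psi)\sum_{S}\det G_S\prod_{i\notin S}(t_i-1)\Big]\le\Big(\int\psi\Big)\sum_S\prod_{i\notin S}(\Eb t_i-1)=\Big(\int\psi\Big)\prod_{i=1}^n\Eb t_i . \label{eq:step2}
\end{align}
Each matrix $A_i^\top C_iA_i$ is a sum of positive semidefinite matrices of rank one. The Cauchy--Binet formula therefore gives numbers $c_T\ge0$, indexed by the sets $T\subseteq[n]$ with $|T|\le d$, such that $\det G_S=\sum_{T\subseteq S}c_T$ for all $S$. Hence
\begin{align*}
\sum_S\det G_S\prod_{i\notin S}(t_i-1)=\sum_Tc_T\sum_{S\supseteq T}\prod_{i\notin S}(t_i-1)=\sum_Tc_T\prod_{i\notin T}t_i\ \ge\ e^{-bd}\det G\prod_{i=1}^nt_i .
\end{align*}
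Substituting this into (\ref{eq:step2}) and dividing by $\prod_i\Eb t_i$ gives (\ref{eq:anti}).
\end{proof}

\begin{corollary}\label{cor:tail}
Fix $\ell$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $w\in\Nc$ satisfies
\begin{align}
L_\xi(w)\le L_{Z_{[n]}}(w)+\frac dn+\sqrt{\frac{[K(w)+\ln(3\sqrt n/\delta)]_+}{2n}} . \label{eq:tail}
\end{align}
For each fixed $\lambda>0$, with probability at least $1-\delta$, every $w\in\Nc$ satisfies
\begin{align}
(1-e^{-\lambda})\,L_\xi(w)\le\lambda L_{Z_{[n]}}(w)+\frac{K(w)+\lambda d+\ln(1/\delta)}{n}. \label{eq:fast}
\end{align}
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor:tail}]
Use the $\lambda$-test $\phi_i=\lambda(1-\ell)$. Since $\ln\int e^{-\lambda\ell(w,z)}\xi(dz)\le-(1-e^{-\lambda})L_\xi(w)$, Markov's inequality applied to (\ref{eq:main}) gives (\ref{eq:fast}).

For (\ref{eq:tail}), let $x=L_\xi(w)-L_{Z_{[n]}}(w)-d/n$. Hoeffding's lemma and (\ref{eq:main}) give $\Eb\sum_{w\in\Nc}e^{-K(w)+\lambda nx-n\lambda^2/8}\le1$. Average this over $\lambda\in[0,4]$. For $x\in[0,1]$,
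\begin{align*}
\frac14\int_0^4e^{\lambda nx-n\lambda^2/8}d\lambda\ \ge\ \frac{e^{2nx^2}}4\int_0^{2/\sqrt n}e^{-nt^2/8}dt\ \ge\ \frac{e^{2nx^2}}{3\sqrt n}.
\end{align*}
Markov's inequality now gives (\ref{eq:tail}) for the roots with $x\ge0$. For the others it is immediate.
\end{proof}

For $\sigma$-smooth labels and a specified prior, both bounds can be computed from the sample and a lower bound on $\sigma$. Under a smooth reparametrization of the objective, $H$, $G$ and $F$ transform in the same way at a stationary point. Hence $K$ is unchanged when $q$ is transformed as a density, unlike the sharpness measures examined in \cite{dinh}.

To see the size of $K$, suppose that the labels are $\sigma$-smooth, that $W\in\Nc$ and $\det G(W)>0$ almost surely, and that $\Eb\|W-\theta\|^2\le\varepsilon^2$ for some fixed $\theta$. Take $\Wc=\Rb^d$ and $q=N(\theta,\varepsilon^2I/d)$. Using $\det F\le(\tr F/d)^d$ and Jensen's inequality,
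\begin{align*}
\Eb K(W)\le\frac d2\Big(1+\ln\frac{\varepsilon^2\,\Eb\tr F(W)}{d^2\sigma^2}\Big)+\Eb\Big[\ln\frac{|\det H(W)|}{\det G(W)}\Big]_+ .
\end{align*}
Only derivatives at the output enter, and only through their logarithms.

\subsection{Nonsmooth losses, sparse models and discrete labels}
In a linear model with a linear regularizer we have $H=G$, so the training loss cancels from (\ref{eq:K}). This allows us to pass to arbitrary convex losses. Let $A_i=A(X_i)\in\Rb^{k\times d}$ for a fixed feature map $A$. Then $F$ and $V$ do not depend on $w$.

\begin{theorem}[All convex M-estimators]\label{thm:convex}
Let $\rho_0:\Rb^k\to\Rb$ be convex, let $c\in\Rb^d$, and let $\Jc(w)=c^\top w+\sum_i\rho_0(Y_i-A_iw)$. Let $\Uc$ be the event that $F$ is nonsingular and $\Jc$ has a minimizer. On $\Uc$, let $W$ be the minimizer with the least residual sum of squares. Then for every measurable $q\ge0$ and every $b$-test $\phi$,
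\begin{align}
\Eb\big[\one_\Uc\,q(W)\,V\,\Ec_\phi(W)\big]\le e^{bd}\int q . \label{eq:convex}
\end{align}
Suppose in addition that the labels are $\sigma$-smooth, $\Pb(\Uc)=1$, and $\Sigma=\Eb[A_1^\top A_1]$ is finite. If $\Eb[(W-\theta)^\top\Sigma(W-\theta)]\le\varepsilon^2$ for some $\theta\in\Rb^d$ and $\varepsilon>0$, then
\begin{align}
\Itot\le d\ln2\,\Big(5+\ln\frac{n\varepsilon^2}{d\sigma^2}\Big),\qquad |\gen|\le\sqrt{\frac d{4n}\Big(1+\ln\frac{n\varepsilon^2}{d\sigma^2}\Big)}+\frac dn . \label{eq:rate}
\end{align}
\end{theorem}

This covers least absolute deviations, quantile regression and Huber regression. An estimator with error $O(d\sigma^2/n)$ has $\Itot=O(d)$, with no logarithmic factor. A less accurate one pays only the logarithm of its inefficiency.

\begin{proof}[Proof of Theorem \ref{thm:convex}]
For $\eta,\zeta>0$, replace $\rho_0$ by its mollification at scale $\eta$ plus $\zeta\|\cdot\|^2$. On $\Uc$ the new objective is smooth and strongly convex, and $H=G\succ0$ at its minimizer $W_{\eta,\zeta}$. Theorem \ref{thm:main}, with $q$ rescaled, gives (\ref{eq:convex}) for $W_{\eta,\zeta}$.

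Let $Q(w)=\sum_i\|Y_i-A_iw\|^2$. As $\eta\to0$, these convex objectives converge locally uniformly to $\Jc+\zeta Q$. Hence $W_{\eta,\zeta}$ converges to the unique minimizer $W_\zeta$ of $\Jc+\zeta Q$. Comparing with $W$ gives $Q(W_\zeta)\le Q(W)$ and $\Jc(W_\zeta)\le\Jc(W)+\zeta Q(W)$. Since $Q$ is coercive and strictly convex on $\Uc$, it follows that $W_\zeta\to W$ as $\zeta\to0$. Two applications of Fatou's lemma give (\ref{eq:convex}) when $q$ and $\phi$ are continuous in $w$. Lemma \ref{lem:extend} below, applied to the measure $\Lambda(\cdot)=\Eb[\one_\Uc V\,\one\{(W,Z_{[n]})\in\cdot\}]$, removes the continuity.

For (\ref{eq:rate}), take $q=N(\theta,\varepsilon^2\Sigma^{-1}/d)$ and $K=-\ln(q(W)V)$. Then $(K,d)$ is a certificate. By (\ref{eq:Vsigma}) and $\Eb\ln\det F\le\ln\det(n\Sigma)$,
\begin{align*}
\Eb K\le\frac d2\Big(1+\ln\frac{n\varepsilon^2}{d\sigma^2}\Big),
\end{align*}
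and Lemma \ref{lem:cert} completes the proof.
\end{proof}

For sparse estimators, the number of active parameters replaces $d$.

\begin{corollary}[Lasso]\label{cor:lasso}
Let $k=1$, let the labels be $\sigma$-smooth, and let the entries of $A(x)$ lie in $[-1,1]$. Suppose $W$ is almost surely the unique minimizer of $\sum_i\rho_0(Y_i-A_iw)+\gamma\|w\|_1$, where $\rho_0$ is convex and $\gamma>0$. Let $s>0$ be the expected number of nonzero entries of $W$. Then for every $\theta\in\Rb^d$,
\begin{align*}
\Itot\le2\ln2\left[1+s\left(2+\ln d+2\ln\Big(1+\frac{\sqrt n\,\Eb\|W-\theta\|_1}{\sigma s}\Big)\right)\right].
\end{align*}
\end{corollary}

When labels are discrete, Lemma \ref{lem:root} can draw on the features instead.

\begin{proposition}[Logistic regression]\label{prop:logistic}
Let $Y\in\{-1,1\}$, and suppose $U=YX\in\Rb^d$ has a density bounded by $B$. Assume $\beta=\inf_{w\ne0}\Pb(w^\top U<0)>0$. Let $\Psi$ be the gradient of $\sum_i\ln(1+e^{-w^\top U_i})$, and let $n_-(w)$ count the indices with $w^\top U_i<0$. For a probability density $q$, put
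\begin{align*}
K(w)=\ln\frac{B\det H(w)}{\beta\,q(w)}+\frac d2\ln\frac{4e}{n_-(w)}\quad\text{for }w\in\Nc,
\end{align*}
and $K(w)=\infty$ otherwise. Then $(K(W),1)$ is a certificate. If $\|X\|^2\le d$ and $q$ is uniform on a ball of radius $a\sqrt{d/n}$, then every $w\in\Nc$ in that ball with $n_-(w)\ge\beta n/2$ satisfies
\begin{align*}
K(w)\le\ln\frac B\beta+\frac d2\ln\frac{\pi e^2a^2}{\beta}.
\end{align*}
\end{proposition}

The last bound does not involve $n$. Both proofs are in the appendix.

\subsection{Sharpness of the bound}
The next proposition, also proved in the appendix, examines each part of the bound.

\begin{proposition}\label{prop:sharp}
The following statements hold already for location estimation with $\sigma$-smooth labels.
\begin{enumerate}
\item[(a)] Inequality (\ref{eq:main}) fails if any positive constant is subtracted from $K$.
\item[(b)] Inequality (\ref{eq:convex}) fails if $e^{bd}$ is replaced by $e^{bm}$ with $m<d$.
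\item[(c)] Theorem \ref{thm:main} fails if the last term of (\ref{eq:intro}) is dropped.
\item[(d)] There is an absolute constant $c_0>0$ such that, for all integers $n\ge12$ and $1\le D\le n/2$, some data distribution makes the sample mean satisfy $\Itot\ge c_0D$, while the bound on $\Itot$ in (\ref{eq:rate}) is at most $6D$.
\end{enumerate}
\end{proposition}

By (c), the uncorrected Laplace approximation is not a valid code length. By (d), the ICIMI bound is attained up to a constant at every level from $1$ to $n$. The case $D=\lfloor n/2\rfloor$ also shows that some dependence on the amount of label noise is unavoidable, even for the sample mean.

\subsection{Revisiting the example}
The objective $\Jc$ of Example \ref{eg:kink} is $2n$-strongly convex, so $|W-\mu|\le|\Jc'(\mu)|/(2n)$ almost surely. Here $-\Jc'(\mu)$ is the sum of the independent centered variables $2(Z_i-\mu)+\sgn(Z_i-\mu)$, each of variance at most $9$. Theorem \ref{thm:convex} thus applies with $d=\sigma=1$ and $\varepsilon^2=9/(4n)$. By symmetry,
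\begin{align*}
I(W;R_i|Z_i^\pm)\le\frac{\ln2}{n}\Big(5+\ln\frac94\Big)<\frac{4.1}{n}.
\end{align*}
Table \ref{tbl:five} combines this with Proposition \ref{prop:fail}.

\begin{table}[ht]
\centering
\caption{The five information measures in Example \ref{eg:kink}}\label{tbl:five}
\begin{tabular}{|c|c|c|c|c|}
\hline
MI$/n$ & IMI & CMI$/n$ & CIMI & ICIMI\\
\hline
$\infty$ & $\infty$ & $\ge0.4\ln2$ & $\ge0.4\ln2$ & $<4.1/n$\\
\hline
\end{tabular}
\end{table}

For the Gaussian sample mean itself, (\ref{eq:rate}) gives $|\gen|\le1/\sqrt{4n}+1/n$. The IMI bound for losses in $[0,1]$ is $\sqrt{I(W;Z_1)/2}$, and the exact value $I(W;Z_1)=\frac12\ln\frac n{n-1}$ from \cite{bu} gives the same leading term. The general theorem therefore matches the explicit Gaussian calculation, including its constant.

\subsection{Proof of the root decoupling lemma}\label{sec:root}
We first show that it is enough to consider continuous priors and tests.

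\begin{lemma}\label{lem:extend}
Let $\Lambda$ be a measure on $\Wc\times\Zc^n$, and fix $b,m\ge0$. Suppose that
\begin{align}
\int q\,\Ec_\phi\,d\Lambda\le e^{bm}\int q(w)\,dw \label{eq:ext}
\end{align}
for all continuous compactly supported $q\ge0$ and all $b$-tests that are continuous in $w$. Then (\ref{eq:ext}) holds for all measurable $q\ge0$ and all $b$-tests.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:extend}]
Fix a test that is continuous in $w$. By hypothesis, the $w$-marginal of $\Ec_\phi\,d\Lambda$ is finite on compact sets. It is therefore a Radon measure, and it is dominated by $e^{bm}$ times Lebesgue measure. This gives (\ref{eq:ext}) for all measurable $q\ge0$.

Now fix an integrable $q$ and an arbitrary $b$-test $\phi$. The measure $d\Lambda_q=q\,d\Lambda$ is finite, by the case of the zero test. Let $\lambda_0$ be its $w$-marginal and $\lambda_i$ its $(w,z_i)$-marginal, and put $\mu_i=\lambda_i+\lambda_0\otimes\xi$. Finite sums of products of a bounded continuous function of $w$ and a bounded measurable function of $z$ are dense in $L^1(\mu_i)$. After clipping to $[0,b]$ and passing to a subsequence, we obtain functions $\phi_i^{(j)}$, continuous in $w$, that converge to $\phi_i$ $\mu_i$-almost everywhere.

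The numerators of $\Ec_{\phi^{(j)}}$ then converge $\Lambda_q$-almost everywhere. The denominators converge for $\lambda_0$-almost every $w$, by Fubini's theorem and dominated convergence. Fatou's lemma gives (\ref{eq:ext}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:root}]
Apply Lemma \ref{lem:extend} to the measure
\begin{align*}
\Lambda(\cdot)=\Eb\sum_{w\in\Nc}\frac{\omega(w)}{|\det H(w)|}\,\one\{(w,Z_{[n]})\in\cdot\}.
\end{align*}
We may thus assume that $q$ and $\phi$ are continuous in $w$. Then $\chi=q\,\omega\,\Ec_\phi$ is nonnegative and lower semicontinuous in $w$. Let $\psi_j$ be the uniform density on the ball of radius $1/j$ about the origin of $\Rb^d$.

Fix the data and finitely many points of $\Nc$. By the inverse function theorem, they have disjoint neighborhoods on each of which $\Psi$ is a diffeomorphism onto a neighborhood of the origin. For large $j$, the integral of $\chi\,\psi_j(\Psi)$ over one such neighborhood is the average of $(\chi/|\det H|)\circ\Psi^{-1}$ over the ball. By lower semicontinuity, the lower limit of this average is at least the value of $\chi/|\det H|$ at the root. Taking the supremum over finite subsets of $\Nc$,
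\begin{align*}
\sum_{w\in\Nc}\frac{\chi(w)}{|\det H(w)|}\le\liminf_{j\to\infty}\int_\Wc\chi(w)\,\psi_j(\Psi(w))\,dw .
\end{align*}
By Fatou's lemma, Tonelli's theorem and (\ref{eq:anti}), the expectation of the right side is at most
\begin{align*}
\liminf_{j\to\infty}\int_\Wc q(w)\,\Eb\big[\omega(w)\,\Ec_\phi(w)\,\psi_j(\Psi(w))\big]\,dw\le e^{bm}\int q ,
\end{align*}
which proves (\ref{eq:root}).
\end{proof}

\section{Conclusion}
The masking seen in the Gaussian sample mean is a general consequence of stationarity and noisy data. A corrected Occam factor, evaluated at a single point, acts as a true code length for the stationary points of a nonconvex objective. It controls their generalization error for every bounded loss, in expectation and in probability, and it controls their ICIMI. Among the five measures considered, only the ICIMI admits such a bound for all convex M-estimators. Two cases remain open: nonsmooth nonconvex models such as ReLU networks, and general nonlinear models with discrete labels.

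\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{prop:fail}]
The data points are almost surely distinct. In that case $W=Z_1$ exactly when $|g(Z_1)|\le1$, where
\begin{align*}
g(t)=\sum_{j\ge2}\big(2(t-Z_j)+\sgn(t-Z_j)\big).
\end{align*}
Since $n\ge3$, there are distinct data values with $g(Z_1)=0$: place $Z_2,\dots,Z_{n-1}$ below $Z_1$ and solve for $Z_n>Z_1$. The inequality $|g(Z_1)|<1$ persists nearby, so $\Pb(W=Z_1)>0$. The same event is null under the product of the marginals. Hence $I(W;Z_1)=\infty$, and so $I(W;Z_{[n]})=\infty$.

The function $g$ increases at rate at least $2(n-1)$, so $\{|g|\le1\}$ has length at most $1/(n-1)$. Therefore $W$ is a training point with probability at most $n/((n-1)\sqrt{2\pi})<0.6$. Almost surely $W$ is not an unselected point. Thus the event $E$ that $W$ is none of the $2n$ points has probability at least $0.4$, and it is determined by $(W,Z^\pm_{[n]})$.

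On $E$, stationarity gives $nW-\sum_jZ_j^{R_j}\in\frac12\mathbb{Z}$. Almost surely the $2^n$ possible sums are distinct modulo $\frac12\mathbb{Z}$, because each difference is a nondegenerate Gaussian variable. So $(W,Z^\pm_{[n]})$ determines $R_{[n]}$ on $E$. The conditional entropies of $R_i$ and $R_{[n]}$ given $(W,Z^\pm_{[n]})$ are then at most $0.6\ln2$ and $0.6\,n\ln2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cert}]
The zero test gives $\Eb e^{-K}\le1$, so $\Eb K$ is well defined and nonnegative. For the $\lambda$-tests $\phi_i=\lambda(1-\ell)$ and $\phi_i=\lambda\ell$, Hoeffding's lemma and Jensen's inequality give
\begin{align*}
\lambda n|\gen|\le\Eb K+\lambda\,\Eb M+n\lambda^2/8 .
\end{align*}
Optimizing over $\lambda>0$ proves (\ref{eq:gen}).

Now fix $i$. Let $P$ be the law of $(W,Z_i)$, let $Q=P_W\otimes\xi$, and let $\nu=(P+Q)/2$. Write $dP=(1+u_i)\,d\nu$ and $dQ=(1-u_i)\,d\nu$, where $u_i:\Wc\times\Zc\to[-1,1]$. Since $\int u_i\,d\nu=0$,
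\begin{align*}
\Delta_i:=\int u_i^2\,d\nu=\Eb\,u_i(W,Z_i).
\end{align*}
The sign $R_i$ is independent of $Z_i^\pm$, and it is also independent of $W$. Hence $I(W;R_i|Z_i^\pm)=I(Z_i^\pm;R_i|W)$. Given $(W,R_i)$, the variables $Z_i^+$ and $Z_i^-$ are independent, so
\begin{align*}
I(W;R_i|Z_i^\pm)\le I(Z_i^+;R_i|W)+I(Z_i^-;R_i|W)=2I(W,Z_i^+;R_i).
\end{align*}
The pair $(W,Z_i^+)$ has law $P$ or $Q$ according to the value of $R_i$. Therefore
\begin{align*}
I(W,Z_i^+;R_i)=\int\frac{(1+u_i)\ln(1+u_i)+(1-u_i)\ln(1-u_i)}2\,d\nu=\int\sum_{j\ge1}\frac{u_i^{2j}}{2j(2j-1)}\,d\nu\le\Delta_i\ln2 .
\end{align*}
With $T=\sum_iu_i(W,Z_i)$, we have shown that $\Itot\le2\ln2\;\Eb T$.

The measures $Q$ and $\nu$ have the same $w$-marginal, and $(1-u)e^u\le1$. Thus, for $P_W$-almost every $w$,
\begin{align*}
\int e^{u_i(w,z)}\xi(dz)=\Eb_\nu\big[(1-u_i)e^{u_i}\,\big|\,W=w\big]\le1 .
\end{align*}
The $2$-test $\phi_i=1+u_i$ therefore satisfies $\Ec_\phi(W)\ge e^T$ almost surely, and (\ref{eq:cert}) gives $\Eb e^{T-K-2M}\le1$. Jensen's inequality proves (\ref{eq:itot}). Since $T\le n$, we also have $\Eb e^{T-\min\{K+2M,n\}}\le2$, which proves (\ref{eq:trunc}).
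\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lasso}]
Put $\tau=\sigma/\sqrt n$. For $S\subseteq[d]$, define on $\Rb^S$
\begin{align*}
q_S(w)=e^{-1}d^{-|S|}\prod_{j\in S}\frac1{2\tau}\Big(1+\frac{|w_j-\theta_j|}{\tau}\Big)^{-2}.
\end{align*}
Then $\sum_S\int q_S=e^{-1}(1+1/d)^d\le1$, where $\Rb^\emptyset$ is a single point of mass one. Let $V_S$ be the volume (\ref{eq:Vsigma}) for the features in $S$, with $V_\emptyset=1$. Hadamard's inequality gives $V_S\ge(\sqrt{2\pi}\,\tau)^{|S|}\ge(2\tau)^{|S|}$.

Suppose $W$ has support $S\ne\emptyset$ and sign vector $v$. Near $W_S$, the objective restricted to $\Rb^S$ agrees with the objective of Theorem \ref{thm:convex} for the features in $S$ and $c=\gamma v$. So $W_S$ is a strict local minimizer of the latter, and hence its unique minimizer. The corresponding matrix $F$ is nonsingular, since otherwise that objective would be affine along a line through $W_S$.

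Apply (\ref{eq:convex}) with $q_S$ restricted to the orthant $v$, divide by $e^{b|S|}$, and sum over $S$ and $v$. For $S=\emptyset$ use $\Eb\,\Ec_\phi(0)=1$. Writing $S$ now for the support of $W$, we find that $K=-\ln(q_S(W_S)V_S)$ and $M=|S|$ form a certificate. By concavity of the logarithm,
\begin{align*}
K\le1+M\ln d+2M\ln\Big(1+\frac{\|W-\theta\|_1}{\tau M}\Big),
\end{align*}
where the last term is zero if $M=0$. The function $(x,y)\mapsto x\ln(1+y/x)$ is jointly concave. Jensen's inequality and (\ref{eq:itot}) finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:logistic}]
We use the following consequence of an inequality of Bobkov and Chistyakov \cite{bobkov}. If $N$ independent random vectors in $\Rb^d$ have densities bounded by $B'$, then their sum has a density bounded by $(e/N)^{d/2}B'$.

Let $\alpha(t)=1/(1+e^t)$, so that $\Psi(w)=-\sum_i\alpha(w^\top U_i)U_i$. Put $\omega(w)=(\beta/B)(n_-(w)/(4e))^{d/2}$, which is lower semicontinuous. We verify (\ref{eq:anti}) with $m=1$. Since $\omega(0)=0$, we may fix $w\neq0$.

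Weighting by $\Ec_\phi(w)$ gives a probability measure under which the examples are still independent. Under this measure, condition on the set $S=\{i:w^\top U_i<0\}$ and on the examples outside $S$. The vectors $U_i$, $i\in S$, are then independent, with densities at most $e^bB/\beta$.

The map $u\mapsto\alpha(w^\top u)u$ is injective on $\{w^\top u<0\}$, because $t\alpha(t)$ is strictly increasing for $t<0$. With $t=w^\top u<0$, its Jacobian determinant is $\alpha(t)^d\big(1-t(1-\alpha(t))\big)\ge2^{-d}$. So each summand of $\Psi(w)$ indexed by $S$ has density at most $2^de^bB/\beta$. If $S\ne\emptyset$, the conditional density of $\Psi(w)$ is therefore at most $e^b/\omega(w)$. If $S=\emptyset$, then $\omega(w)=0$. This proves (\ref{eq:anti}), and Lemma \ref{lem:root} gives the certificate.

For the last claim, $H\preceq\frac14\sum_iU_iU_i^\top$ gives $\det H\le(n/4)^d$, and the ball has volume at most $(2\pi ea^2/n)^{d/2}$. Substituting these bounds and $n_-(w)\ge\beta n/2$ into $K(w)$ gives the result.
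\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
In every part $f_w(x)=w$.

(a) Let $W$ be the mean of $N(0,\sigma^2)$ data, and let $q=N(0,\eta^2)$. Then $\Eb e^{-K(W)}=(1+n\eta^2/\sigma^2)^{-1/2}$, which tends to $1$ as $\eta\to0$.

(b) Let $n\ge d$ be odd, $Y\sim N(0,\sigma^2I_d)$, $\rho_0=\|\cdot\|_1$, $c=0$, and let $q$ be a positive density. Then $W$ is the coordinatewise median. With positive probability its $d$ coordinates come from $d$ different examples. Take $\phi_i(w,y)=b\,\one\{y_j=w_j\text{ for some }j\}$. All denominators of $\Ec_\phi$ equal one, so the left side of (\ref{eq:convex}) is at least $e^{bd}$ times a positive number that does not depend on $b$. Now let $b\to\infty$.

(c) Let $d=1$, $Y\sim N(0,\sigma^2)$, $r(w)=\gamma w^2/2$ and $q=N(0,\sigma^2/\gamma)$, with squared loss. Then $W=\sum_iY_i/(n+\gamma)$. The first two terms of (\ref{eq:intro}) have expectation
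\begin{align*}
\frac{\gamma n}{2(n+\gamma)^2}+\frac12\ln\Big(1+\frac n\gamma\Big),
\end{align*}
which tends to $0$ as $\gamma\to\infty$. Take $\ell(w,y)=\one\{wy<0\}$. The Gaussian variables $W$ and $Y_i$ have correlation $n^{-1/2}$, so $\gen=\arcsin(n^{-1/2})/\pi$ for every $\gamma$. Without the last term of (\ref{eq:intro}), Theorem \ref{thm:main} would give $\gen\le1/n$, which is false for $n\ge10$.

(d) Let $\Pb(X=2^{j-1})=1/n$ for $j=1,\dots,D$, and let $X=0$ otherwise. Let $Y$ be $X$ plus independent $N(0,\sigma^2)$ noise with $\sigma^2=1/(\pi^2n)$, and let $W$ be the mean of the labels. With $\theta=\Eb Y$ and $\varepsilon^2=\mathrm{Var}(Y)/n$,
\begin{align*}
\frac{n\varepsilon^2}{\sigma^2}\le1+\frac{\pi^24^D}3\le4^{D+1}.
\end{align*}
So the bound in (\ref{eq:rate}) is at most $\ln2\,(5+(D+1)\ln4)\le6D$.

For the lower bound, fix $j$ and let $t=\pi/2^{j-1}$. The phase $e^{\mathrm{i}t2^{l-1}}$ equals $1$ for $l>j$, equals $-1$ for $l=j$, and is within $\pi2^{l-j}$ of $1$ for $l<j$. Thus $|\Eb e^{\mathrm{i}tX}-1|\le(2+\pi)/n\le6/n$, and
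\begin{align*}
\big|\Eb[e^{\mathrm{i}tnW}\mid X_1=0]\big|\ge(1-6/n)^{n-1}e^{-1/2}\ge e^{-13}.
\end{align*}
Conditioning on $X_1=2^{j-1}$ instead reverses the sign of this expectation. The two conditional laws of $W$ are therefore at total variation distance at least $e^{-13}$.

By Pinsker's inequality, the information between $W$ and $R_1$, given $X_1^\pm$, is at least $e^{-26}/2$ whenever exactly one of $X_1^+,X_1^-$ is zero. This event has probability at least $D/n$. Since $R_1$ is independent of $Z_1^\pm$,
\begin{align*}
I(W;R_1|Z_1^\pm)\ge I(W;R_1|X_1^\pm)\ge\frac{e^{-26}D}{2n}.
\end{align*}
Summing over the $n$ examples completes the proof.
\end{proof}

\end{document}
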